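# Least-Squares Prediction and Temporal Difference Learning in Nearly Linear Amortized Time Against Adaptive Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental least-squares temporal difference learning (iLSTD) aims at the data efficiency of least squares at a cost per step linear in the number $n$ of features. We show that, for prediction, this combination is attainable up to logarithmic factors and amortization, even when the features are dense and the data react to the learner.

We give a randomized algorithm for online linear regression with bounded features and labels. For any regularization parameter $\lambda\le T/n$, its regret over $T$ rounds is, with high probability, within a factor $1+\epsilon$ of the Vovk–Azoury–Warmuth bound. It uses $\tilde O(\epsilon^{-2}(nT+n^3))$ exact arithmetic operations in total. The environment may choose each label after seeing the prediction, but it does not see the learner's coins. As a consequence, we obtain a temporal difference algorithm for bounded features and rewards that needs no Markov, mixing, sparsity or eigenvalue assumption.

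## 1 Introduction

Least-squares temporal difference learning (LSTD) [3] uses data efficiently but costs order $n^2$ per step. iLSTD [2] reduces this to order $n$ for sparse features. Zinkevich [1] justified it by studying a linear recursion whose update is multiplied by a random matrix with mean $I$. That analysis is asymptotic, and leaves open whether a cheap method can retain a finite-sample guarantee of least-squares quality.

The benchmark for such a guarantee is the forecaster of Vovk [4] and Azoury and Warmuth [5]. If $\|\phi_t\|\le1$ and $|y_t|\le1$, its square loss over $T$ rounds exceeds that of any weight vector $u$ by at most

$$\lambda\|u\|^2+\Gamma,\qquad \Gamma=n\ln\Big(1+\frac{T}{n\lambda}\Big).\tag{1}$$

The coefficient of $n\ln T$ cannot be improved in general [4]. The bound holds even if the data are chosen in reaction to the predictions. This matters in reinforcement learning, where targets are built from predictions and predictions influence behavior.

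Our main result, Theorem 2, attains (1) up to a factor $1+\epsilon$ against such a reacting environment, with $\tilde O(\epsilon^{-2}(nT+n^3))$ operations. For fixed $\epsilon$ and $T\ge n^2$, this is the cost of reading the data, up to logarithmic factors. Theorem 4 applies it to value prediction.

We know of no earlier algorithm with regret $O(n\log T)$ against such an environment in subquadratic time per step. Online Newton Step [6] and its recent acceleration [7] spend at least order $n^2$ per step. Sketched versions [8] are cheaper, but their regret depends on the part of the spectrum they discard. Jiang, Peng and Weinstein [9] maintain a multiplicative approximation to the least-squares optimum under adaptive insertions in time $\tilde O(nT+n^5)$ for constant accuracy, which does not give logarithmic regret. They also show that high-precision maintenance needs $n^{2-o(1)}$ amortized time under the online matrix-vector conjecture. For first-order temporal difference learning, Schapire and Warmuth [10] give worst-case bounds of square-root type, and Kobeissi and Berthier [11] give fast rates for independent samples.

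Unbiased randomization, as in [1], does not by itself suffice here. An environment that moves last profits from the absolute value of a zero-mean error, and it can learn any sketch that is reused. We therefore do not try to approximate the least-squares prediction. The regret proof needs only a one-sided inequality about sums of updates. We enforce it with a tree of slightly inflated sketches. Each is a fresh sketch of its parent, and each is discarded before the environment can learn enough to defeat it.

This construction, Theorem 1, is the new ingredient. It uses the binary decomposition of Bentley and Saxe [14] and the counting of computation paths of Ben-Eliezer et al. [13]. We maintain the matrix by online row sampling, due to Cohen, Musco and Pachocki [12] and studied under adaptivity in [9]. Lemma 5 proves the one-sided form we need by the method of Ahlswede and Winter [17], and we claim no novelty for that lemma.

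Our algorithms output predictions, and do not track the LSTD weight vector. Their time bounds are amortized, and the logarithmic factors are large.

## 2 Preliminaries

We write $\|x\|$ for the Euclidean norm, $\|x\|_A^2=x^\top Ax$, and $[x]$ for the point of $[-1,1]$ nearest to $x$. Arithmetic is exact. Square roots, rounding and random draws have unit cost. For $A\succ0$ and $\tau\in[0,1]$,

$$\min_u\big(\|u-\theta\|_A^2+2z\cdot u\big)=2z\cdot\theta-\|z\|^2_{A^{-1}},\tag{2}$$

$$((1-\tau)c-y)^2\le(1-\tau)(c-y)^2+\tau y^2.\tag{3}$$

The Golden–Thompson inequality states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$. Ville's inequality states that a nonnegative supermartingale started at 1 ever exceeds $1/\delta$ with probability at most $\delta$.

Let $N\ge2$ be a power of two and $m\le N$. A *random Hadamard map* $R\in\mathbf R^{m\times N}$ is formed from $m$ independent uniformly chosen rows of the $\pm1$ Walsh–Hadamard matrix. Its columns are multiplied by independent random signs, and it is scaled by $m^{-1/2}$. It can be applied to a vector in $O(N\log N)$ operations.

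We use the following consequence of [15, Theorem 3.1] and [16, Theorem 12.32]. There is an absolute constant $C_0$ such that, for $\alpha,\delta\in(0,1/2]$ and any fixed finite set $E\subset\mathbf R^N$, if

$$m\ge C_0\,\alpha^{-2}\ln(2|E|/\delta)\ln^4(N/\delta),\tag{4}$$

then with probability at least $1-\delta$,

$$(1-\alpha)\|x\|^2\le\|Rx\|^2\le(1+\alpha)\|x\|^2\quad\text{for all }x\in E.\tag{5}$$

## 3 Theoretical Results

Our model is online regression in which the environment moves last.

**Assumption 1** *In each round $t=1,\dots,T$:*

1. *the environment reveals $\phi_t\in\mathbf R^n$ with $\|\phi_t\|\le1$,*
2. *the learner announces a prediction $p_t$, and*
3. *the environment reveals $y_t\in[-1,1]$.*

*Each move of the environment is an arbitrary measurable function of its own random seed and the predictions announced so far. The learner's coins are independent of that seed.*

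We first treat a fixed preconditioner $UU^\top$. Given vectors $\phi_s$ and scalars $e_s$, put $z_t=\sum_{s\le t}e_s\phi_s$. With $q_s=\phi_s\cdot UU^\top z_{s-1}$ and $\tau_s=\|U^\top\phi_s\|^2$, expanding the square gives

$$\|U^\top z_t\|^2=\sum_{s\le t}(2e_sq_s+e_s^2\tau_s).$$

Computing these $q_s$ directly costs order $n^2$ each. We show that the inequality "$\le$" is much cheaper to guarantee.

Consider the following game, which may be broken off at any point. In round $s$:

1. an opponent supplies $\phi_s$;
2. a procedure returns $q_s$ and $\tau_s$;
3. the opponent receives a *message*, one of at most $2^b$ symbols, which may depend on everything so far, including the procedure's coins;
4. the opponent supplies $e_s$.

The opponent's moves are fixed functions of the messages it has received.

**Theorem 1** *Let $U\in\mathbf R^{n\times n}$, $\eta\in(0,1]$, $\delta\in(0,1/2]$ and $L=b+\lceil\log_2(2n/\delta)\rceil$. There are an integer $\Delta\ge1$ with $\Delta=\Omega(\eta^2n/L^7)$ and a randomized procedure such that, with probability at least $1-\delta$, in all rounds $t\le\Delta$,*

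$$\|U^\top\phi_t\|^2\le\tau_t\le(1+\eta)\|U^\top\phi_t\|^2,\tag{6}$$

$$\|U^\top z_t\|^2\le\sum_{s\le t}(2e_sq_s+e_s^2\tau_s).\tag{7}$$

*The procedure uses $O(n^2)$ memory, and its first $t$ rounds take $O(\eta^{-2}L^9nt+Ln^2)$ operations.*

**Proof:** Let $N$ be the least power of two that is at least $\max(n,2)$, and let $\alpha=\eta/(6L)$. Let $m_0$ be the smaller of $N$ and the least power of two exceeding $C_1\eta^{-2}L^7$, where $C_1$ is a large absolute constant. Set $\Delta=N/m_0=2^H$ and $m_j=2^jm_0$. Note that $H\le L$.

Arrange the rounds $1,\dots,\Delta$ as the leaves of a complete binary tree. A node $v$ of height $j$ carries a matrix $W_v\in\mathbf R^{n\times m_j}$. The root carries $U$, padded with zero columns. When the first round below a non-root node $v$ begins, draw a fresh random Hadamard map $R_v\in\mathbf R^{m_j\times m_{j+1}}$ and set

$$W_v=(1-\alpha)^{-1/2}\,W_{\mathrm{par}(v)}R_v^\top.\tag{8}$$

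Let $z_{v,t}$ be the sum of $e_s\phi_s$ over the leaves $s\le t$ below $v$. When the left child $v'$ of $v$ has finished, with total sum $z_{v'}$, compute $o_v=W_vW_v^\top z_{v'}$. In round $t$, return

$$\tau_t=\|W_t^\top\phi_t\|^2,\qquad q_t=\sum_{v:\ t\text{ is below the right child of }v}\phi_t\cdot o_v,\tag{9}$$

where $W_t$ is the matrix at leaf $t$.

Fix a non-root node $v$ of height $j$, and condition on everything that precedes the drawing of $R_v$. At most $2^{b2^j}$ message sequences can occur during the rounds below $v$. Each determines the vectors $\phi_t$ and $z_{v,t}$ for those rounds. Let $E$ contain the images under $W_{\mathrm{par}(v)}^\top$ of all these vectors, for all message sequences.

The set $E$ does not depend on $R_v$, and $|E|\le2^{j+1+b2^j}$. With failure probability $\delta/(2N)$, the right side of (4) is $O(\eta^{-2}2^jL^7)$. This is at most $m_j$ if $C_1$ is large enough.

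There are fewer than $2N$ nodes, and $(1+\alpha)/(1-\alpha)\le1+3\alpha$. So with probability at least $1-\delta$, for every non-root $v$, every round $t$ below it, and $x\in\{\phi_t,z_{v,t}\}$,

$$\|W_{\mathrm{par}(v)}^\top x\|^2\le\|W_v^\top x\|^2\le(1+3\alpha)\|W_{\mathrm{par}(v)}^\top x\|^2.\tag{10}$$

Applying (10) along the path from the root to leaf $t$ gives (6), since $(1+3\alpha)^H\le e^{\eta/2}\le1+\eta$.

Let $q_{v,s}$ be the part of the sum for $q_s$ in (9) contributed by $v$ and its descendants. We prove by induction on height that, for every round $t$ below $v$,

$$\|W_v^\top z_{v,t}\|^2\le\sum_{s\le t,\ s\text{ below }v}(2e_sq_{v,s}+e_s^2\tau_s).\tag{11}$$

At a leaf this is an equality. Otherwise, let $v'$ and $v''$ be the left and right children of $v$. If $t$ is below $v'$, then (11) follows from the first inequality in (10) and the hypothesis for $v'$. If $t$ is below $v''$, then

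$$\begin{aligned}\|W_v^\top z_{v,t}\|^2&=\|W_v^\top z_{v'}\|^2+\|W_v^\top z_{v'',t}\|^2+2z_{v'',t}\cdot o_v\\&\le\|W_{v'}^\top z_{v'}\|^2+\|W_{v''}^\top z_{v'',t}\|^2+2\sum_{s\le t,\ s\text{ below }v''}e_s\,\phi_s\cdot o_v.\end{aligned}$$

The hypotheses for the two children now give (11). At the root, (11) is (7).

A node of height $j$ costs $O(nm_jL)$ operations, since (8) applies one Hadamard map to $n$ rows. At most $t/2^j+1$ such nodes are created in $t$ rounds. Summing over $j$ gives $O(nm_0L^2t+nNL)$. The remaining work is $O(nm_0+nH)$ per round. Only the nodes on the current path are stored. ■

The main proof combines this procedure with a matrix that changes rarely.

**Theorem 2** *Let $0<\lambda\le T/n$, $\epsilon\in(0,1]$, $\delta\in(0,1/2]$ and $\ell=\lceil\log_2(nT(1+1/\lambda)/(\epsilon\delta))\rceil$. There is a randomized learner with $O(n^2)$ memory for which, given Assumption 1, the following holds with probability at least $1-\delta$. For all $t\le T$ and all $u\in\mathbf R^n$,*

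$$\sum_{s\le t}(p_s-y_s)^2\le\sum_{s\le t}(\phi_s\cdot u-y_s)^2+(1+\epsilon)(\lambda\|u\|^2+\Gamma),\tag{12}$$

*and the first $t$ rounds take $O(\epsilon^{-2}(\ell^9nt+\ell^3n^3))$ operations.*

**Proof:** Set

$$\eta=\frac{\epsilon}{24},\quad\rho=(1+\eta)^{-2},\quad\Lambda=\frac2{\eta^2}\ln\frac{3(n+1)(T+1)}\delta,\quad M=\lceil8T/\eta\rceil.$$

Let $\operatorname{rd}(x)$ be a multiple of $1/M$ nearest to $x$.

In each round the learner selects a center $c_t\in[-1,1]$ and a weight $w_t\ge0$, which is usually zero. Put $e_t=c_t-y_t$ and define

$$Q_t(u)=\lambda\|u\|^2+\sum_{s\le t}\Big(e_s^2+2e_s(\phi_s\cdot u-c_s)+w_s(\phi_s\cdot u-c_s)^2\Big).\tag{13}$$

If $w_s$ were 1, the $s$th summand would equal $(\phi_s\cdot u-y_s)^2$. With $\psi_s=(\phi_s,-c_s)\in\mathbf R^{n+1}$ and $S_0=\operatorname{diag}(\lambda I,1)$, write

$$S_t=S_0+\sum_{s\le t}w_s\psi_s\psi_s^\top=\begin{pmatrix}A_t&-f_t\\-f_t^\top&\zeta_t\end{pmatrix}.$$

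The minimizer of $Q_t$ is $\theta_t=A_t^{-1}(f_t-\sum_{s\le t}e_s\phi_s)$. Define $h_t=\|\phi_t\|^2_{A_{t-1}^{-1}}$.

The learner works in *epochs*. At the start of an epoch it knows the current $A$, $f$, $\zeta$, the vector $A^{-1}f$, the minimizer $\theta$, and a matrix $U$ with $UU^\top=A^{-1}$. It starts a fresh copy of the procedure of Theorem 1, with accuracy $\eta$, failure probability $\delta/(3T)$ and $b=\lceil2\log_2(2M+1)\rceil$. In round $t$ it passes $\phi_t$ to the procedure, receives $q_t$ and $\tau_t$, and continues as follows.

1. If $\tau_t\le\eta$, the round is *light*. Set $c_t=\operatorname{rd}([\phi_t\cdot\theta-q_t])$ and predict $p_t=\operatorname{rd}((1-\tau_t)c_t)$. After seeing $y_t$, pass $e_t$ to the procedure.

2. If $\tau_t>\eta$, the round is *heavy*. Break off the procedure, and compute $h_t$ and $x_t=[\phi_t\cdot\theta_{t-1}]$ exactly. Predict $p_t=x_t/(1+h_t)$. After seeing $y_t$, set $c_t=y_t+(x_t-y_t)/(1+h_t)$.

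3. Compute
$$\sigma_t=\tau_t+\frac{(c_t-\phi_t\cdot A^{-1}f)^2}{\zeta-f\cdot A^{-1}f},\qquad\pi_t=\min(1,\Lambda\sigma_t).$$
With probability $\pi_t$, using a fresh coin, *sample* the round and set $w_t=\rho/\pi_t$. Otherwise set $w_t=0$.

4. End the epoch if the round was sampled or the epoch has lasted $\Delta$ rounds.

Since $\Lambda\ge1/\eta$, every heavy round is sampled and ends its epoch. The matrix $S$ changes only at the end of an epoch. At that point $U$ is replaced by $U(I+w_taa^\top)^{-1/2}$, where $a=U^\top\phi_t$. This is a rank-one update, so the next epoch can be prepared in $O(n^2)$ operations.

Condition on the environment's seed and on the history before an epoch. Regard $(c_t,p_t)$ as the message of a light round. It takes at most $2^b$ values, and the messages determine each $y_t$, each $e_t$ and the next feature vector. Thus Theorem 1 applies. There are at most $T$ epochs, so with probability at least $1-\delta/3$, (6) and (7) hold in all of them. Call this event $\mathcal E$.

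On $\mathcal E$ we have $h_t\le\tau_t\le(1+\eta)h_t$. By the Schur complement formula, replacing $\tau_t$ by $h_t$ in $\sigma_t$ gives exactly $\|\psi_t\|^2_{S_{t-1}^{-1}}$. Hence

$$\|\psi_t\|^2_{S_{t-1}^{-1}}\le\sigma_t\le2\|\psi_t\|^2_{S_{t-1}^{-1}}.\tag{14}$$

Whether (6) holds in round $t$ is decided before the sampling coin is tossed. In the two martingale arguments below, we may therefore stop at its first failure. On $\mathcal E$ this changes nothing.

By Lemma 5, outside a further event of probability $\delta/3$, for all $t$,

$$S_t\preceq(1+\eta)S_0+\sum_{s\le t}\psi_s\psi_s^\top.\tag{15}$$

Evaluating both quadratic forms at $(u,1)$ shows that, for every $u$,

$$\min Q_t\le Q_t(u)\le\sum_{s\le t}(\phi_s\cdot u-y_s)^2+(1+\eta)\lambda\|u\|^2+\eta.\tag{16}$$

We next bound $\min Q_t$ from below by the learner's loss. The terms of (13) containing $w_s$ are nonnegative, so adding one cannot decrease the minimum. Within an epoch, such a term can occur only in the last round, and we add it after all the others.

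Let $J$ consist of the light rounds of an epoch up to some time, and let $z=\sum_{s\in J}e_s\phi_s$. By (2), adding their other terms changes the minimum by

$$\sum_{s\in J}\big(e_s^2+2e_s(\phi_s\cdot\theta-c_s)\big)-\|U^\top z\|^2.\tag{17}$$

Put $\hat c_s=\phi_s\cdot\theta-q_s$. If $|\hat c_s|\le1$, then $|e_s(\hat c_s-c_s)|\le2/M$. If $|\hat c_s|>1$, then $c_s=\pm1$, and $e_s(\hat c_s-c_s)\ge0$ because $|y_s|\le1$. In both cases,

$$e_s(\phi_s\cdot\theta-c_s)\ge e_sq_s-2/M.$$

By (7), the quantity (17) is therefore at least $\sum_{s\in J}((1-\tau_s)e_s^2-4/M)$. On the other hand, (3) and the rounding of $p_s$ give

$$(p_s-y_s)^2\le(1-\tau_s)e_s^2+\tau_s+4/M.\tag{18}$$

In a heavy round $s$, we have $x_s-c_s=e_sh_s$. Also $e_s(\phi_s\cdot\theta_{s-1}-x_s)\ge0$, by the same clipping argument. By (2), the minimum grows by at least

$$e_s^2+2e_s(\phi_s\cdot\theta_{s-1}-c_s)-e_s^2h_s\ \ge\ e_s^2(1+h_s)=\frac{(x_s-y_s)^2}{1+h_s}.$$

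By (3), the loss in that round is at most this last quantity plus $h_s/(1+h_s)$.

In a light round $h_s\le\eta$, so $\tau_s\le(1+\eta)^2h_s/(1+h_s)$. Summing over rounds, and using $\min Q_0=0$ and $8T/M\le\eta$, we obtain

$$\sum_{s\le t}(p_s-y_s)^2\le\min Q_t+(1+\eta)^2\sum_{s\le t}\frac{h_s}{1+h_s}+\eta.\tag{19}$$

It remains to bound the last sum.

**Lemma 3** *On $\mathcal E$, outside an event of probability $\delta/3$, for all $t\le T$,*

$$\sum_{s\le t}\frac{h_s}{1+h_s}\le(1+\eta)^4\big(\ln\det(A_t/\lambda)+\eta\big).\tag{20}$$

**Proof:** Let $X_s=\ln(1+w_sh_s)$, so that $\sum_{s\le t}X_s=\ln\det(A_t/\lambda)$. If $\pi_s=1$, then

$$X_s\ge\rho\ln(1+h_s)\ge\rho h_s/(1+h_s).$$

If $\pi_s<1$, then $\pi_s\ge\Lambda h_s$, so $0\le X_s\le w_sh_s\le1/\Lambda\le\eta$. Let $\mu_s$ be the conditional mean of $X_s$ just before the coin is tossed. Since $\ln(1+x)\ge x/(1+x)$, we have $\mu_s\ge h_s/(1+\eta)^3$.

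For $Y\in[0,1]$, convexity gives $e^{-\eta Y}\le1-\eta Y/(1+\eta)$. Consequently

$$\exp\Big(\eta\Lambda\sum_{s\le t,\ \pi_s<1}\Big(\frac{\mu_s}{1+\eta}-X_s\Big)\Big)$$

is a supermartingale. By Ville's inequality, with probability at least $1-\delta/3$ its exponent never exceeds $\ln(3/\delta)\le\eta^2\Lambda$. Then $\sum\mu_s\le(1+\eta)(\sum X_s+\eta)$, with both sums over rounds having $\pi_s<1$. Adding the rounds with $\pi_s=1$ proves (20). ■

We return to Theorem 2. The upper left block of (15) and the inequality of arithmetic and geometric means give

$$\ln\det(A_t/\lambda)\le n\ln\Big(1+\eta+\frac T{n\lambda}\Big)\le\Gamma+n\eta.$$

Combining this with (16), (19) and (20), the regret against $u$ is at most

$$(1+\eta)\lambda\|u\|^2+(1+\eta)^6\big(\Gamma+(n+1)\eta\big)+2\eta.$$

Since $\lambda\le T/n$, we have $\Gamma\ge2n/3$. The last two terms thus total at most

$$\big((1+\eta)^6(1+3\eta)+3\eta\big)\Gamma\le(1+\eta)^{12}\Gamma\le(1+\epsilon)\Gamma.$$

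This proves (12).

Finally we count operations. By (14), a sampled round has $w_t\|\psi_t\|^2_{S_{t-1}^{-1}}\ge\rho/(2\Lambda)$, so it increases $\ln\det S$ by $\Omega(1/\Lambda)$. By (15), the total increase is at most $(n+1)\ln(2+T+T/\lambda)=O(n\ell)$. Hence only $O(\Lambda n\ell)=O(\epsilon^{-2}n\ell^2)$ rounds are sampled.

The first $t$ rounds therefore meet at most $t/\Delta+O(\epsilon^{-2}n\ell^2)$ epochs. In Theorem 1 we have $L=O(\ell)$, so each epoch costs $O(\ell n^2)$ plus $O(\epsilon^{-2}\ell^9n)$ per round. Summing gives the stated bound. ■

We now map temporal difference learning to this model. Fix a discount $\gamma\in[0,1)$. At step $t$ the learner sees $\phi_t$, with $\|\phi_t\|\le1$, and announces an estimate $\hat V_t$. It then receives a reward $r_t$ with $|r_t|\le1-\gamma$. Features and rewards may depend in any way on the environment's seed and the estimates announced so far.

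The process continues forever, and we set $\hat V_t=0$ for $t>T$. Let $F_t$ be the visible history up to and including $\hat V_t$. The value to be predicted is

$$V_t=\mathbf E\Big[\sum_{i\ge0}\gamma^ir_{t+i}\ \Big|\ F_t\Big]\in[-1,1].$$

For a fixed policy in a Markov decision process with observed states, this is the usual value of the current state.

Choose an integer $k\ge1$, and put $g=1-\gamma^k$ and $Y=5/g$. The algorithm is as follows.

1. Run $k+1$ independent copies of the learner of Theorem 2 in rotation, with $\epsilon=1$ and $\delta=1/((k+1)T)$.
2. If the copy responsible for step $t$ predicts $p_t$, announce $\hat V_t=[Yp_t]$.
3. After announcing $\hat V_{t+k}$, form the $k$-step temporal difference
$$D_t=\hat V_t-\sum_{i<k}\gamma^ir_{t+i}-\gamma^k\hat V_{t+k}.$$
4. Give that copy the label $\tilde y_t/Y$, where $\tilde y_t=\hat V_t-2D_t/g$.

The label depends on the copy's own prediction. This is why Theorem 2 must allow the environment to move last.

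**Theorem 4** *In this setting, for $0<\lambda\le T/n$ and every fixed $u\in\mathbf R^n$,*

$$\mathbf E\sum_{t\le T}(\hat V_t-V_t)^2\le\frac{20}{g^2}\,\mathbf E\sum_{t\le T}(\phi_t\cdot u-V_t)^2+4k\lambda\|u\|^2+\frac{130\,k\,\Gamma}{g^2}.\tag{21}$$

*The algorithm uses $O(kn^2)$ memory. With probability at least $1-1/T$, it takes $nT+kn^3$ operations up to a factor polylogarithmic in $n$, $T$, $k$ and $1+1/\lambda$.*

For $k=\lceil1/(1-\gamma)\rceil$ we have $g\ge1-1/e$. The total error is then at most a constant times the error of $u$, plus $O((\lambda\|u\|^2+\Gamma)/(1-\gamma))$.

**Proof:** We have $|D_t|\le2$, so $|\tilde y_t|\le Y$. Each label arrives before its copy is used again. Treating the coins of the other copies as part of the environment's seed, each copy satisfies Assumption 1. The cost bounds follow from Theorem 2, since the reward sums can be updated in constant time per step.

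If $Yp_t>1$, then $\hat V_t=1$ and $D_t\ge0$, so $\tilde y_t\le\hat V_t$. The case $Yp_t<-1$ is symmetric. Thus $(\hat V_t-\tilde y_t)^2\le(Yp_t-\tilde y_t)^2$ always.

Put $d_t=\hat V_t-\phi_t\cdot u$, and apply (12) to each copy with comparator $u/Y$. With probability at least $1-1/T$,

$$Z:=\sum_{t\le T}\big((\hat V_t-\tilde y_t)^2-(\phi_t\cdot u-\tilde y_t)^2\big)=\sum_{t\le T}\Big(\frac4gD_td_t-d_t^2\Big)\le B,$$

where $B=2(k+1)(\lambda\|u\|^2+Y^2\Gamma)$. Since $Z\le16T/g^2$ always,

$$\mathbf EZ\le B+16/g^2.\tag{22}$$

Let $x_t=\hat V_t-V_t$, $x'_t=x_{t+k}$ and $a_t=\phi_t\cdot u-V_t$. For such sequences, use the inner product $\langle x,a\rangle=\mathbf E\sum_{t\le T}x_ta_t$ and its norm.

By the definition of $V_t$, the difference $D_t-(x_t-\gamma^kx'_t)$ has conditional mean zero given $F_t$. Also $d_t=x_t-a_t$ is bounded and $F_t$-measurable. Hence

$$\mathbf EZ=\frac4g\langle x-\gamma^kx',\,x-a\rangle-\|x-a\|^2.$$

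Since $|x_t|\le1$ for $t>T$, we have $\|x'\|^2\le\|x\|^2+k$. This gives

$$\langle x-\gamma^kx',x\rangle\ge g\|x\|^2-k/2,\qquad\|x-\gamma^kx'\|\le2\|x\|+\sqrt k.$$

Therefore

$$\mathbf EZ\ge2\|x\|^2-\frac{2k}g-\frac4g\big(2\|x\|+\sqrt k\big)\|a\|-2\|a\|^2\ge\|x\|^2-\frac{20}{g^2}\|a\|^2-\frac{4k}g.$$

Together with (22), $k+1\le2k$ and $\Gamma\ge2/3$, this proves (21). ■

---

**Lemma 5** *Let $S_0\succ0$ be $d\times d$, $\eta\in(0,1]$, $\delta\in(0,1)$, $\rho=(1+\eta)^{-2}$ and $\Lambda=2\eta^{-2}\ln(d(T+1)/\delta)$. In each of $T$ rounds, let $\psi_t$ and $\pi_t\in[0,1]$ be chosen adaptively, subject to*

$$\pi_t\ge\min\big(1,\Lambda\|\psi_t\|^2_{S_{t-1}^{-1}}\big).$$

*Using a fresh coin, let $w_t=\rho/\pi_t$ with probability $\pi_t$ and $w_t=0$ otherwise. Set $S_t=S_{t-1}+w_t\psi_t\psi_t^\top$. Then with probability at least $1-\delta$, for all $t\le T$,*

$$S_t\preceq(1+\eta)S_0+\sum_{s\le t}\psi_s\psi_s^\top.\tag{23}$$

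**Proof:** Put $\kappa=1/(1+\eta)$ and $\beta=\eta\Lambda/2$, and define

$$G_t=S_0+\kappa\sum_{s\le t}\psi_s\psi_s^\top,\qquad X_t=G_t^{-1/2}S_tG_t^{-1/2},\qquad\Phi_t=\operatorname{tr}e^{\beta(X_t-I)}.$$

Inequality (23) says that $X_t\preceq(1+\eta)I$. Suppose it holds at time $t-1$, and let $v=G_{t-1}^{-1/2}\psi_t$.

The eigenvalues of $X_t$ are the minimax values of the quotient

$$\frac{x^\top X_{t-1}x+w_t(v\cdot x)^2}{\|x\|^2+\kappa(v\cdot x)^2}.$$

If the $i$th largest is $\mu\ge1$, then on some $i$-dimensional subspace,

$$x^\top X_{t-1}x+(w_t-\kappa)(v\cdot x)^2\ge\mu\|x\|^2.$$

So $\mu$ is at most the $i$th largest eigenvalue of $X_{t-1}+(w_t-\kappa)vv^\top$. Each eigenvalue below 1 contributes at most 1 to $\Phi_t$. By the Golden–Thompson inequality,

$$\Phi_t\le d+\operatorname{tr}\Big(e^{\beta(X_{t-1}-I)}\,e^{\beta(w_t-\kappa)vv^\top}\Big).\tag{24}$$

We claim that the second exponential has conditional mean $\preceq I$. This is clear if $v=0$. It is also clear if $\pi_t=1$, since then $w_t=\rho<\kappa$.

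Otherwise $G_{t-1}^{-1}\preceq2S_{t-1}^{-1}$ gives $\beta w_t\|v\|^2\le2\beta/\Lambda=\eta$. Using $e^x\le1+(1+\eta)x$ on $[0,\eta]$ and $\mathbf Ew_t=\rho$, we get

$$\mathbf E\,e^{\beta w_t\|v\|^2}\le1+\beta\kappa\|v\|^2\le e^{\beta\kappa\|v\|^2},$$

which proves the claim.

By (24), the conditional mean of $\Phi_t$ is at most $\Phi_{t-1}+d$. Stop at the first failure of (23), or at time $T$. Since $\Phi_0=d$, the stopped value has mean at most $d(T+1)$. At a failure it exceeds $e^{\beta\eta}=d(T+1)/\delta$. Markov's inequality completes the proof. ■
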